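# How far can anti-zigzagging cuts accelerate alternating projections?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Białoń's method for two convex sets uses the newest supporting halfspace and cumulates anti-zigzagging cuts over periods of $T$ iterations. Its worst-case complexity is studied for problems with a linear regularity constant $\kappa$. In every fixed dimension $n\ge4$, reducing the error by a factor $\varepsilon$ takes $\Theta(\kappa^2\ln(1/\varepsilon))$ iterations if $3\le T\le\kappa/20$, so the cuts do not improve the order. It takes $\Theta(\kappa\ln(1/\varepsilon))$ iterations if $T$ exceeds a dimension-dependent multiple of $\kappa$. With the early point projection, the order is $(\kappa^2/T)\ln(1/\varepsilon)$ for $3\le T\le\kappa$. A similar threshold governs the detection of infeasibility for $n\ge3$. Finally, for $T=\infty$, the bound on the detection time obtained from zigzagging is shown to be exact up to five additional dimensions and an absolute factor in the conditioning.

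**Keywords:** projection methods, zigzagging, cumulated cuts, lower bounds, self-contracted curves.

**Mathematics Subject Classification:** 90C25, 90C60, 65K05.

## 1 Introduction

The goal of this paper is to determine how much can be gained from the anti-zigzagging cuts (z-cuts) of Białoń [2, 3]. His method seeks a common point of a "linear" set $L$ and a "nonlinear" set $N$. It narrows $L$ by one halfspace supporting $N$ and by cuts based on its own earlier steps. These cuts are discarded every $T$ iterations.

The estimates in [2] are quadratic in the conditioning of the problem, as they would be without z-cuts. That paper leaves three matters open. It expresses the hope that the quadratic estimates can be improved in a finite dimension. It reports little sensitivity to $T$ in experiments. It also proposes a modification, the early point projection, without obtaining a better rate for it.

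The following orders of the worst-case number of iterations are proved here for every fixed dimension $n\ge4$, regularity constant $\kappa\ge60$ and relative accuracy $\varepsilon\le1/2$ (Theorem 1). The number $\zeta_n<\infty$ is the largest zigzagging that cumulated cuts permit in $\mathbb R^n$.

| version | period | iterations |
|---|---|---|
| standard | $3\le T\le\kappa/20$ | $\kappa^2\ln(1/\varepsilon)$ |
| standard | $4\zeta_n\kappa+2\le T\le\infty$ | $\kappa\ln(1/\varepsilon)$ |
| early point projection | $3\le T\le\kappa$ | $(\kappa^2/T)\ln(1/\varepsilon)$ |

Thus the quadratic estimates can be improved to linear ones, and no further. In the standard version, however, the order does not improve at all until the period is comparable with $\kappa$. The early point projection removes this threshold. The hard problem for short periods has four variables, one linear equation and six linear inequalities. For infeasible problems in $\mathbb R^3$, a short period can prevent termination altogether (Theorem 2).

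A second construction forces the method along a prescribed trajectory. It shows that the quadratic bound survives other rules for selecting recent z-cuts, even when $m$ recent supporting halfspaces are kept, in dimension $2m+5$ (Theorem 3). It also gives a converse to the zigzagging analysis of [2] (Theorems 4 and 5).

Z-cuts are related to the surrogate cuts of Kiwiel [8] and Cegielski [5]. Pang [10] proves superlinear convergence and finite detection of infeasibility, under suitable assumptions, for methods that store many supporting halfspaces. The finiteness of $\zeta_n$ follows from the theory of self-contracted curves [9, 6], which Böhm and Daniilidis [4] applied to plain alternating projections. Richtárik and Li [11] used that theory to replace a quadratic step bound by a linear one for the ball-proximal method. Our upper bounds rest on the same idea. The main contribution is the lower bounds, for which we know no precedent. The device of building a cycle first and then adding a dimension comes from Examples 1 and 2 of [2], which concern the method without z-cuts.

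**Notation.** Norms are Euclidean, and $P_G$ is the projection onto a closed convex set $G$. For $x\ne y$, the cut based on the step from $x$ to $y$ is
$$C(x,y)=\{w:\ \langle w-y,\,y-x\rangle\ge0\}.$$
Recall that $y=P_Gx$ if and only if $y\in G\subset C(x,y)$. In that case $\|y-w\|^2\le\|x-w\|^2-\|y-x\|^2$ for all $w\in G$ (the Fejér property).

## 2 Problem formulation

Let $L,N\subset\mathbb R^n$ be nonempty, closed and convex, and let $S=L\cap N$. A feasible problem is *$\kappa$-regular* if
$$\operatorname{dist}(x,S)\le\kappa\operatorname{dist}(x,N)\qquad\text{for all }x\in L .$$
This implies the usual linear regularity [1], with constant $2\kappa+1$. The *ratio* of an infeasible problem with compact $L$ is $\operatorname{diam}L/\operatorname{dist}(L,N)$.

**The algorithm** ([2, Section 6], standard version, zero tolerance). Fix $T\in\{3,4,\dots,\infty\}$ and a starting point $\breve x^0$. Iteration $k=1,2,\dots$ computes
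$$\bar x^k=P_{L^k}\breve x^{k-1},\qquad \breve x^k=P_N\bar x^k .$$
The iterations are grouped into periods $i+1,\dots,i+T$, where $i=0,T,2T,\dots$. The first iteration of a period is a *restart*, with $L^{i+1}=L$. In the others,
$$L^k=L\cap C(\bar x^{k-1},\breve x^{k-1})\cap\bigcap_{j=i+2}^{k-1}C(\bar x^{j-1},\bar x^{j}).$$
The first cut is the *A-cut*, and the remaining ones are the *z-cuts*. The algorithm stops when $\bar x^k\in N$, or reports infeasibility when $L^k=\emptyset$.

**Modification** (early point projection). The last iteration of each period computes $\bar x^{i+T}=P_{L^{i+T}}\bar x^{i+1}$ instead.

For a feasible problem put $e_k=\operatorname{dist}(\bar x^k,S)$, with $e_k=0$ after a stop. Let $W(n,\kappa,T,\varepsilon)$ be the supremum, over $\kappa$-regular problems in $\mathbb R^n$ and starting points, of the first $k$ with $e_k\le\varepsilon e_1$. Let $W^{\rm mod}$ be the same quantity under the Modification.

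All examples below have polyhedral $L$. They extend to higher dimensions by appending zero coordinates. Both sets may be intersected with a large box without changing the run.

## 3 Convergence in a fixed dimension

The first lemma is a form of [2, Lemma 4].

**Lemma 1.** *Let $G$ be closed and convex, $x\in G$, $y\ne x$ and $H=C(x,y)$. If $G\cap H\neq\emptyset$, then $P_{G\cap H}y=P_{G\cap H}x$.*

**Proof.** Let $w\in G$ lie in the interior of $H$. The segment from $x$ to $w$ meets $\partial H$ at a point $w'\in G$. This point is closer than $w$ to $x$. It is also closer to $y$, because $w'-y$ is a fraction of the component of $w-y$ orthogonal to $y-x$. So both projections lie on $\partial H$, where $\|w-x\|^2=\|w-y\|^2+\|y-x\|^2$. ■

Take for $G$ the intersection of $L$ with the z-cuts in use. Apart from restarts and modified iterations, we obtain
$$\bar x^k=P_{L^k}\bar x^{k-1}. \tag{1}$$
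By induction, every cut used contains $S$. Apart from restarts, the A-cut also gives
$$\|\bar x^k-\bar x^{k-1}\|\ge\operatorname{dist}(\bar x^{k-1},N). \tag{2}$$

**Definition 1.** A sequence $a_0,\dots,a_q$ with nonzero steps is *self-approaching* (compare [7]) if $a_j\in C(a_{k-1},a_k)$ for all $1\le k<j\le q$. Its *length* is $\sum_k\|a_k-a_{k-1}\|$, and its *zigzagging* is the length divided by $\|a_q-a_0\|$. Let $\zeta_n$ be the supremum of the zigzagging of such sequences in $\mathbb R^n$.

This is condition (28) of [2]. The iterates $\bar x^k$ of one period satisfy it, with or without the Modification.

**Fact 1** ([6]; see [9] for Lipschitz curves). Let $\gamma$ be a possibly discontinuous map of an interval into $\mathbb R^n$ such that $\|\gamma(t_2)-\gamma(t_3)\|\le\|\gamma(t_1)-\gamma(t_3)\|$ whenever $t_1\le t_2\le t_3$. Then its length is at most a constant, depending only on $n$, times the diameter of its image.

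In a self-approaching sequence, $\|a_k-a_j\|$ decreases as $k$ increases to $j$. Fact 1 therefore applies, and the diameter is at most $2\|a_q-a_0\|$. Hence $1\le\zeta_n<\infty$.

**Proposition 1.** *For a $\kappa$-regular problem in $\mathbb R^n$:*

(a) *In the standard version, $e_{k+1}^2\le(1-\kappa^{-2})e_k^2$.*

(b) *In the standard version with $T>b=\lceil4\zeta_n\kappa\rceil$, $e_{k+2b}\le e_k/2$.*

(c) *Under the Modification with $T\le\kappa$, every period satisfies $e_{i+T+1}^2\le\big(1-(T/(4\zeta_n\kappa))^2\big)e_{i+1}^2$.*

**Proof.** We may assume that the algorithm does not stop in the iterations considered.

(a) Apply the Fejér property to both projections and use $\operatorname{dist}(\bar x^k,N)\ge e_k/\kappa$.

(b) Any $2b+1$ consecutive iterates include $b+1$ from one period, say $\bar x^j,\dots,\bar x^{j+b}$. All of these lie within $e_j$ of $P_S\bar x^j$. By (2) and (a), each of their steps has length at least $e_{j+b}/\kappa$. Hence $b\,e_{j+b}/\kappa\le2\zeta_ne_j$, so $e_{j+b}\le e_j/2$.

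(c) Put $e=e_{i+1}$ and $r=\|\bar x^{i+T}-\bar x^{i+1}\|$. The Fejér property gives $e_{i+T+1}^2\le e_{i+T}^2\le e^2-r^2$. It suffices to show that $r\ge eT/(4\zeta_n\kappa)$, which is clear if $r>e/4$. Otherwise, all iterates of the period lie within $2r\le e/2$ of $\bar x^{i+1}$, so their errors are at least $e/2$. By (2), $\zeta_nr\ge(T-1)e/(2\kappa)\ge Te/(3\kappa)$. ■

## 4 Cycling and slow convergence

We begin with an infeasible problem on which each period retraces the previous one.

**Example 1** (cycling). Let $3\le T<\infty$. In coordinates $(t,\xi,h)$ put
$$q_j=(2j,(-1)^j,0),\qquad L=\operatorname{conv}\{q_1,\dots,q_T\},\qquad N=\{3h\ge1+|\xi|\}.$$
Here $\operatorname{dist}(L,N)=1/3$ and $\operatorname{diam}L\le2T$, so the ratio is at most $6T$.

If $x\in L$ and $\sigma\xi\ge1/2$ with $\sigma=\pm1$, then $P_Nx=x-\frac{1+\sigma\xi}{10}(0,\sigma,-3)$. The A-cut is $3h\ge1+\sigma\xi$, and it leaves only the side $\xi=-\sigma$ of $L$.

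Start from $\breve x^0=P_Nq_1=(2,-\frac45,\frac35)$. Then $\bar x^1=q_1+\frac1{20}(q_2-q_1)$ and $\bar x^2=q_2$. Consecutive segments $[q_j,q_{j+1}]$ are perpendicular. So the z-cut made at $q_j$ keeps all later points $q_l$, and removes the part of the opposite side that precedes $q_{j+1}$. By (1), $\bar x^j=q_j$ for $2\le j\le T$. Moreover $L^T=\{q_T\}$, so the Modification changes nothing.

The isometry $(t,\xi,h)\mapsto(2T+2-t,(-1)^{T+1}\xi,h)$ preserves both sets and reverses the order of the $q_j$. The next period therefore returns to $q_1$, and the algorithm cycles.

We now transfer this cycle to a cone. The right angles have to be kept exactly, and this dictates the spacing of the points.

**Example 2** (quadratic complexity in $\mathbb R^4$). Let $3\le T\le\kappa/20$ and $\delta=4/\kappa$, so that $T\delta\le1/5$. Define $\omega$ by $\tanh(\omega/2)=\delta$. In coordinates $(y,t,\xi,h)$ put
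$$t_j=\frac{1-\delta^2}{\sqrt{1+\delta^2}}\,\sinh\Big(\big(j-\tfrac{T+1}2\big)\omega\Big),\qquad q_j=(1,t_j,(-1)^j\delta,0),$$
$$L=\operatorname{cone}\{q_1,\dots,q_T\},\qquad N=\{3h\ge\delta y+|\xi|\}.$$
The cone $L$ is generated by $q_1,q_2,q_{T-1},q_T$. The arguments of $\sinh$ have modulus at most $(T-1)\delta/(1-\delta^2)\le1/5$. Hence
$$|t_j|\le\tfrac14,\qquad 1\le\|q_j\|\le1.1,\qquad\|q_{j+1}-q_j\|\le3\delta. \tag{3}$$
For $x\in L$ we have $\|x\|\le1.1y$ and $\operatorname{dist}(x,N)\ge\delta y/\sqrt{10+\delta^2}$. So $S=\{0\}$ and the problem is $\kappa$-regular.

*Right angles.* Let $\Pi_j$ be the orthogonal projector onto $q_j^\perp$. For $1<j<T$ write $t=t_j$, $a=t_j-t_{j-1}$ and $b=t_{j+1}-t_j$. The addition formulas give
$$ab=4\delta^2\Big(\frac{t^2}{1-\delta^2}+\frac1{1+\delta^2}\Big),\qquad b-a=\frac{4\delta^2t}{1-\delta^2}.$$
Expanding the inner product, we find
$$\|q_j\|^2\langle\Pi_jq_{j-1},\Pi_jq_{j+1}\rangle=4\delta^2(1+t^2)-(1+\delta^2)ab+2\delta^2t(b-a)=0. \tag{4}$$

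For $2\le j\le T$ put $\nu_j=-\Pi_jq_{j-1}=\gamma_jq_j-q_{j-1}$, where $0<\gamma_j\le1.1$ by (3). If $j<T$, the function $\langle\nu_j,\cdot\rangle$ vanishes at $q_j$ and $q_{j+1}$ and is negative at $q_{j-1}$. In the plane $\{y=1,h=0\}$, the line through $q_j$ and $q_{j+1}$ separates the earlier points from the later ones. Thus
$$\langle\nu_j,q_l\rangle<0\quad(l<j<T),\qquad\langle\nu_j,q_l\rangle\ge0\quad(j\le l\le T). \tag{5}$$

*A-cuts.* Put $\mu=1/(10+\delta^2)$. If $0\ne x\in L$ and $\sigma\xi\ge\delta y/2$, then
$$P_Nx=x-\mu(\delta y+\sigma\xi)(\delta,0,\sigma,-3).$$
Indeed, this is the projection onto the halfspace $3h\ge\delta y+\sigma\xi$, and it preserves the sign of $\xi$. That halfspace is the A-cut. It leaves only the face $F_{-\sigma}=\operatorname{cone}\{q_l:(-1)^l=-\sigma\}$ of $L$.

*The restart.* Start from $\breve x^0=P_Nq_1$. Its component in the hyperplane $h=0$ is $w=q_1-2\mu\delta g$, where $g=(\delta,0,-1,0)$. Note that $\langle g,q_1\rangle=\langle g,q_3\rangle=2\delta$ and $\langle g,q_2\rangle=0$.

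By (4), $\Pi_2q_3$ is an inner normal of $L$ at the facet $\operatorname{cone}\{q_1,q_2\}$, and $\langle w,\Pi_2q_3\rangle=-4\mu\delta^2<0$. The projection of $w$ onto the span of this facet is
$$q_1+\theta\nu_2=(1-\theta)q_1+\theta\gamma_2q_2,\qquad\theta=\frac{4\mu\delta^2}{\|\nu_2\|^2}\le\mu\|g\|^2\le\frac19 ,$$
where we used $\langle g,\nu_2\rangle=-2\delta$. This point lies in the facet, so it equals $\bar x^1$. It satisfies $-\xi\ge\delta y/2$, because $1-\theta\ge3\theta\gamma_2$.

*The rest of the period.* By (1) and (5),
$$\bar x^2=P_{F_{+1}}\bar x^1=\gamma_2q_2=\bar x^1+(1-\theta)\nu_2.$$
Let $2\le j<T$, and suppose that for $2\le l\le j$ the point $\bar x^l$ and the step leading to it are positive multiples of $q_l$ and $\nu_l$. The z-cuts are then $\langle\nu_l,x\rangle\ge0$. By (5),
$$L^{j+1}=\operatorname{cone}\{q_l:\ l>j,\ l\equiv j+1 \!\!\pmod 2\}.$$
Again by (5), the projection of $q_j$ onto this cone is $q_j+\nu_{j+1}=\gamma_{j+1}q_{j+1}$. This completes the induction. In particular, $L^T$ is the ray of $q_T$.

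The isometry $(y,t,\xi,h)\mapsto(y,-t,(-1)^{T+1}\xi,h)$ preserves both cones and reverses the order of the $q_j$. So every later period is a scaled copy of the first, with or without the Modification.

*The rate.* Two vectors of norm at least $1$ at distance at most $\beta\le3/5$ form an angle with cosine at least $\sqrt{1-\beta^2}\ge e^{-\beta^2}$. We have $\|q_1\|\ge\|\bar x^1\|\ge\|\bar x^2\|$, and $\bar x^2$ is the projection of $q_1$ onto the ray of $q_2$. By (3), every unmodified iteration therefore multiplies the norm by at least $e^{-9\delta^2}$. Under the Modification, $\bar x^T$ is the projection of $\bar x^1$ onto the ray of $q_T$. Taking $\beta=3\delta(T-1)$ gives $\|\bar x^T\|\ge e^{-9\delta^2T^2}\|q_1\|$. For all $k$ we conclude that
$$e_k\ge e^{-144k/\kappa^2}e_1\ \ \text{(standard)},\qquad e_k\ge e^{-144Tk/\kappa^2}e_1\ \ \text{(modified)}. \tag{6}$$

The next example works for every period.

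**Example 3** (linear complexity in $\mathbb R^3$). Let $\kappa\ge40$, $\delta=4/\kappa$ and $\varphi(t)=2\delta^2\max(t,0)^{1/(2\delta)}$. Put
$$L=\{h=0,\ |\xi|\le\delta t,\ t\le1\},\qquad N=\{3h\ge\delta t+|\xi|+\varphi(t)\}.$$
Since $N\subset\{3h\ge\delta t\}$, we have $S=\{0\}$ and the problem is $\kappa$-regular. Note that $0<\varphi'\le\delta$ on $(0,1]$.

Let $x=(t,\xi,0)\in L$ with $t>0$ and $\sigma\xi\ge\delta t/2$. Its projection onto $\{3h\ge\delta t+\sigma\xi+\varphi(t)\}$ has the form
$$(\tau,\xi',3\lambda)=x-\lambda\,(\delta+\varphi'(\tau),\sigma,-3),\qquad\lambda>0.$$
Here $9\lambda=\delta\tau+\sigma\xi'+\varphi(\tau)\le3\delta t$. Hence $(1-\delta^2)t\le\tau\le t$ and $\sigma\xi'>0$, so this point is $P_Nx$.

Put $t^*=\tau-\varphi(\tau)/\varphi'(\tau)=(1-2\delta)\tau$. A point $w=(t_w,\xi_w,0)\in L$ satisfies the A-cut exactly when
$$0\le\delta t_w+\sigma\xi_w\le\varphi'(\tau)(t^*-t_w).$$
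One such point is $x^+=(t^*,-\sigma\delta t^*,0)$, and every such point has $|\xi_w+\sigma\delta t^*|\le2\delta(t^*-t_w)$. So $w-x^+$ lies in the cone $Q=\{h=0,\ |\xi|\le-t\}$. So does $x^+-x$, because $t-t^*\ge2\delta t$.

Any two vectors of $Q$ have a nonnegative inner product. By induction within a period, $x^+$ satisfies all z-cuts, and it is the projection onto $L^k$ of every earlier iterate of the period. It is therefore the next iterate in both versions.

If a restart follows a point with $\sigma\xi=\delta t$, then $\delta\tau/2\le\sigma\xi'=\delta t-\lambda\le\delta\tau$. The new iterate is $(\tau,\xi',0)\in L$, and the argument applies to it again. So each iteration multiplies $t$ by at least $1-3\delta$. Starting from $\breve x^0=(1,\delta,0)$, we obtain for every $T$ and both versions
$$e_k\ge(1-12/\kappa)^ke_1. \tag{7}$$

**Theorem 1.** *Let $n\ge4$, $\kappa\ge60$ and $0<\varepsilon\le1/2$. Up to factors depending only on $n$:*

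(a) $W\asymp\kappa^2\ln(1/\varepsilon)$ *for* $3\le T\le\kappa/20$;

(b) $W\asymp\kappa\ln(1/\varepsilon)$ *for* $4\zeta_n\kappa+2\le T\le\infty$;

(c) $W^{\rm mod}\asymp(\kappa^2/T)\ln(1/\varepsilon)$ *for* $3\le T\le\kappa$.

**Proof.** Proposition 1 gives the upper bounds. In (c), rounding to whole periods adds at most $T+1\le2\kappa^2/T$ iterations. The lower bounds follow from (6) in (a) and from (7) in (b). In (c), use (6) if $T\le\kappa/20$ and (7) otherwise. ■

**Theorem 2.** *Let $n\ge3$ and $\rho\ge18$, and consider infeasible problems in $\mathbb R^n$ of ratio at most $\rho$. The following holds with or without the Modification. If $3\le T\le\rho/6$, the algorithm runs forever on some such problem. If $T\ge\zeta_n\rho+2$, its worst-case number of iterations lies between $\lfloor\rho/6\rfloor$ and $\zeta_n\rho+2$.*

**Proof.** The first claim is Example 1. That example with $\lfloor\rho/6\rfloor$ points also gives the lower bound in the second claim. If $k\le T$ iterations have been completed, then (2) gives $(k-1)\operatorname{dist}(L,N)\le\zeta_n\operatorname{diam}L$. So iteration $\lfloor\zeta_n\rho\rfloor+2$ cannot be completed. ■

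## 5 Prescribing the trajectory

Example 2 is fitted to the period. To show that this is not the source of the difficulty, we allow more general rules.

**Definition 2.** In a *scheme with memory $(m,T)$*, each iteration is either a restart or an ordinary iteration. A restart projects $\breve x^{k-1}$ onto $L$, discards all cuts and creates no z-cut. The first iteration is a restart, and no two restarts are consecutive. An ordinary iteration projects $\breve x^{k-1}$ onto $L$ narrowed by the newest A-cut and by any selection from the $m$ newest A-cuts and the $T$ newest z-cuts. All choices may depend on the run.

The standard version with period $T$ is a scheme with memory $(1,T)$.

Let $p_1,\dots,p_K\in\mathbb R^n$ and $\delta_1\ge\dots\ge\delta_K>0$ be given. Call a pair $k<j$ *admissible* if $j=k+1$ or
$$\langle p_{k+1}-p_k,\ p_j-p_{k+1}\rangle\ge2\delta_k^2 .$$
Write points as $x=(p,\xi,h)\in\mathbb R^n\times\mathbb R^{2m+2}\times\mathbb R$, and split the coordinates of $\xi$ into $m+1$ pairs. Choose distinct nonnegative unit vectors $u_k\in\mathbb R^{2m+2}$, with $u_k$ supported on pair number $k\bmod(m+1)$. Then $u_k\perp u_j$ for $1\le|j-k|\le m$. Put
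$$x_k=(p_k,\delta_ku_k,0),\qquad E=\{\xi\ge0,\ h=0\}.$$

**Lemma 2.** *Suppose that all pairs with $k<j\le k+m$ are admissible. Let $L\subset E$ be closed and convex, and let it contain every $x_k$ and a neighbourhood in $E$ of every $(p_k,\delta_ku_k/2,0)$. Then there is a closed convex set $N\subset\{2h\ge\|\xi\|\}$ with the following property.*

*Start a scheme with memory $(m,T)$ from $\breve x^0=x_1$. Suppose that a z-cut made on arrival at $x_{k+1}$ is used in the step after the one reaching $x_{j-1}$ only if $(k,j)$ is admissible. Then the iterates $\bar x$ begin with $x_1,\dots,x_K$, except that a restart after $x_k$ inserts one additional point $x_k'$.*

*If, moreover,*
$$\langle p_{k+1}-p_k,\,-p_{k+1}\rangle\ge\delta_k^2\qquad(k<K), \tag{8}$$
*then $0\in N$. If also $0\in L$, then $\|x_k'\|\ge\|x_{k+1}\|$.*

**Proof.** Put $v_k=x_{k+1}-x_k$ and $U_k=(0,u_k,0)$. The $\xi$-coordinates contribute at least $-2\delta_k^2$ to $\langle v_k,x_j-x_{k+1}\rangle$. So for admissible pairs
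$$\langle v_k,x_j-x_{k+1}\rangle\ge0,\qquad\langle U_k,x_j-x_{k+1}\rangle\ge0. \tag{9}$$
For a small $\eta>0$ and $k<K$, define
$$H_k=\{x:\ h\ge\langle u_k,\xi\rangle-\eta\langle v_k,x-x_{k+1}\rangle\},\qquad N=\{2h\ge\|\xi\|\}\cap\bigcap_{k<K}H_k .$$

*The A-cuts.* Suppose that $x\to(p_k,\beta u_k,0)$ as $\eta\to0$, where $\beta>0$. Then $P_{H_k}x\to(p_k,\beta u_k/2,\beta/2)$. In the limit, all other constraints of $N$ hold strictly, since $\langle u_j,u_k\rangle<1$ for $j\ne k$. Thus, for small $\eta$, we have $P_Nx=P_{H_k}x$, and the A-cut at $x$ is $H_k$. This applies to $x=x_k$.

The projection of $P_Nx_k$ onto the hyperplane $h=0$ is
$$x_k'=x_k-\lambda U_k+\lambda\eta v_k,\qquad\text{where }\lambda\to\delta_k/2 .$$
Its $\xi$-component is $((1-\lambda\eta)\delta_k-\lambda)u_k+\lambda\eta\delta_{k+1}u_{k+1}$, which is nonnegative for small $\eta$. So $x_k'\in L$, and $x_k'$ is the point produced by a restart. Taking $\beta=\delta_k/2$ shows that the A-cut at $x_k'$ is again $H_k$. Fix $\eta$ so small that all this holds, with $\lambda\eta<1$, for every $k<K$.

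*The next iterate.* We have $x_{k+1}\in L\cap H_k$, and every $x\in L\cap H_k$ satisfies
$$0\le\langle u_k,\xi\rangle=\langle U_k,x-x_{k+1}\rangle\le\eta\langle v_k,x-x_{k+1}\rangle .$$
Both $x_{k+1}-x_k$ and $x_{k+1}-x_k'$ are nonnegative combinations of $v_k$ and $U_k$. Hence $x_{k+1}$ is the projection onto $L\cap H_k$ of both $x_k$ and $x_k'$. By Lemma 1, it is also the projection of $P_Nx_k$ and of $P_Nx_k'$.

*The remaining cuts.* By (9), for admissible $(k,j)$ the point $x_j$ lies in $C(x_k,x_{k+1})$ and in $C(x_k',x_{k+1})$. If $k<j\le k+m$, it also lies in $H_k$, because $u_j\perp u_k$. So the point just found satisfies every other cut in use, and it is the next iterate.

Finally, (8) gives $\langle v_k,-x_{k+1}\rangle\ge0$, so $0\in N$. The last claim is the Fejér property for $L\cap H_k$. ■

**Lemma 3.** *Let $0<\delta\le1$ and $\delta_k=\delta\|p_k\|>0$. Assume (8) and the admissibility hypothesis of Lemma 2. Then a polyhedral $L$ can be chosen so that the problem is $(16\sqrt{m+1}/\delta)$-regular, and the runs described in Lemma 2 satisfy $e_k/e_1\ge\|p_k\|/\|p_1\|$ for $k\le K$.*

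**Proof.** By (8), the norms $\|p_k\|$ decrease. Take a polyhedral norm with $\|p\|/\sqrt2\le|p|_*\le\|p\|$, and put
$$L=\Big\{x\in E:\ \sum_i\xi_i\ge\delta|p|_*/3\Big\}.$$
This set meets the requirements of Lemma 2, since the coordinates of $u_k$ sum to at least $1$. On $L$ we have $\|p\|\le6\sqrt{m+1}\,\|\xi\|/\delta$, and hence $\|x\|\le7\sqrt{m+1}\,\|\xi\|/\delta$. Also $\operatorname{dist}(x,N)\ge\|\xi\|/\sqrt5$. So $S=\{0\}$, and the regularity follows from $7\sqrt5<16$. Finally, $e_k\ge\|x_k\|=\sqrt{1+\delta^2}\,\|p_k\|$, with equality for $k=1$. ■

**Theorem 3.** *Let $m\ge1$ and $\max(m,4)\le T\le\kappa/(16\sqrt{m+1})$. For every $K$ there are a $\kappa$-regular problem in $\mathbb R^{2m+5}$ and a starting point such that every scheme with memory $(m,T)$ satisfies*
$$e_k\ge\Big(1-\frac{2048(m+1)}{\kappa^2}\Big)^{k-1}e_1\qquad(k\le K).$$

**Proof.** Put $\delta=16\sqrt{m+1}/\kappa\le1/T$. Define $\theta\in(0,\pi/6]$ by $\sin\theta=2\delta$, and let
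$$r=\cos\theta-\sin^2\theta\ge1-8\delta^2\ge\tfrac12 .$$
Take the spiral $p_k=r^k(\cos k\theta,\sin k\theta)$ and $\delta_k=\delta r^k$. Then
$$\langle p_{k+1}-p_k,-p_{k+1}\rangle=r^{2k+1}\sin^2\theta\ge2\delta_k^2 .$$
For $j=k+1+l$,
$$\langle p_{k+1}-p_k,p_j\rangle=r^{k+j}\sin\theta\,(\sin l\theta-\sin\theta\cos l\theta),$$
which is nonnegative for $1\le l\le\pi/\theta-1$. Since $\theta\le\frac\pi3\sin\theta$, we have $\pi/\theta\ge3T/2\ge T+1$. So all pairs with $j\le k+1+T$ are admissible. These cover every cut that the scheme may use, and Lemma 3 applies. ■

## 6 The role of the dimension

The upper bounds involve $\zeta_n$. To show that this is unavoidable, we feed an arbitrary self-approaching sequence into Lemma 2. The required margin is created by subdividing its edges and omitting its vertices.

**Lemma 4.** *Let $a_0,\dots,a_q$ be self-approaching, with length $\Lambda$ and all steps of length at least $3s>0$. Its polygonal line contains points $p_1,\dots,p_K$, with $K\ge\Lambda/(3s)$, such that $\|p_{k+1}-p_k\|\le2s$ and*
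$$\langle p_{k+1}-p_k,\ w-p_{k+1}\rangle\ge s^2\qquad\text{for }w\in\{p_{k+2},\dots,p_K,a_q\}.$$

**Proof.** From each edge, of length $\ell$, remove a piece of length $s$ at both ends. Divide the rest into $\lfloor\ell/s\rfloor-2$ equal parts, whose lengths lie in $[s,2s)$. Their endpoints give $\lfloor\ell/s\rfloor-1\ge\ell/(3s)$ points. List all these points in order.

For a step inside an edge with unit direction $b$, every $w$ in question satisfies $\langle b,w-p_{k+1}\rangle\ge s$. This proves the claim for such steps.

Any other step equals $s(b+b')$, where $b,b'$ are the unit directions entering and leaving a vertex $a$. Here $p_{k+1}=a+sb'$ and $\langle b,b'\rangle\ge0$. If $w$ lies on the outgoing edge, then $w-p_{k+1}=tb'$ with $t\ge s$, and the inner product is at least $s^2$. If $w$ lies on a later edge, then $\langle b,w-a\rangle\ge0$ and $\langle b',w-a\rangle\ge3s$. The inner product is then at least $s(3s-2s)$. ■

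Let $\Lambda(n,\rho)$ be the supremum of the lengths of self-approaching sequences in $\mathbb R^n$ with steps of length at least $1$ and diameter at most $\rho$. For $T=\infty$, let $I(n,\rho)$ be the largest number of iterations completed on an infeasible problem in $\mathbb R^n$ of ratio at most $\rho$.

**Theorem 4.** *For all $n\ge1$ and $\rho\ge1$,*
$$I(n,\rho)-1\ \le\ \Lambda(n,\rho)\ \le\ I(n+5,\,210\rho).$$

**Proof.** For the left inequality, scale the problem so that $\operatorname{dist}(L,N)=1$ and use (2).

For the right one, take a sequence as in the definition of $\Lambda(n,\rho)$ and apply Lemma 4 with $s=1/3$. The number $K$ of points obtained is at least the length of the sequence. Put $m=1$ and $\delta_k=1/5$. All pairs are admissible, since $2/25<1/9$.

Let $G$ be a polytope of diameter at most $2\rho$ containing the $p_k$ in its interior, and put
$$L=G\times\Big\{\xi\in\mathbb R^4:\ \xi\ge0,\ \tfrac1{15}\le\sum_i\xi_i\le\tfrac12\Big\}\times\{0\}.$$
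By Lemma 2, the algorithm completes $K$ iterations. We have $\operatorname{diam}L\le3\rho$. Since $\|\xi\|\ge1/30$ on $L$, we also have $\operatorname{dist}(L,N)\ge1/(30\sqrt5)>1/70$. ■

**Remark 1.** Orthonormal steps give $\Lambda(n,\rho)\ge\min(n,\lfloor\rho^2\rfloor)$. So the quadratic estimate in [2, Consequence 2] has the correct order when the dimension is unrestricted. In general, every improvement of that estimate is an improvement of the zigzagging bound, and conversely.

**Theorem 5.** *For every $n\ge1$ there is $\kappa_0$ such that, for $\kappa\ge\kappa_0$, $3\le T\le\zeta_n\kappa/300$ and $0<\varepsilon\le1/2$,*
$$W(n+6,\kappa,T,\varepsilon)\asymp\kappa^2\ln(1/\varepsilon),$$
*with absolute constants.*

**Proof.** The upper bound is Proposition 1(a). For the lower bound, fix a self-approaching sequence in $\mathbb R^n$ with $\|a_0\|=1$, $a_q=0$ and length at least $\zeta_n/2$. It lies in the unit ball. Put $s=46/\kappa$. For large $\kappa$, Lemma 4 gives at least $\zeta_n\kappa/276\ge T$ points. Keep $p_1,\dots,p_T$.

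We lift these points so that their distance from the origin changes slowly. Put $y_1=1$, and let $y_{k+1}\ge y_k$ solve
$$y_{k+1}(y_{k+1}-y_k)=\langle p_{k+1}-p_k,-p_{k+1}\rangle-s^2 .$$
The right side lies in $[0,2s]$, so $0\le y_{k+1}-y_k\le2s$. For $\hat p_k=(p_k,y_k)\in\mathbb R^{n+1}$ we obtain
$$\langle\hat p_{k+1}-\hat p_k,-\hat p_{k+1}\rangle=s^2,\qquad\langle\hat p_{k+1}-\hat p_k,\hat p_j-\hat p_{k+1}\rangle\ge s^2\quad(k+1<j\le T).$$
Consequently,
$$0\le\|\hat p_k\|^2-\|\hat p_{k+1}\|^2=\|\hat p_{k+1}-\hat p_k\|^2+2s^2\le10s^2,\qquad1\le\|\hat p_k\|^2\le2 .$$
Take $\delta=s/2$ and $\delta_k=\delta\|\hat p_k\|$. Then $2\delta_k^2\le s^2$, so (8) holds and all pairs in this block of $T$ points are admissible.

Let $B$ be a positive multiple of an orthogonal map with $B\hat p_1=\hat p_T$. Extend the sequence to any length $K$ by $\hat p_{k+T-1}=B\hat p_k$. The conditions just checked are invariant under $B$, so they hold in every block.

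A period makes $T-1$ ordinary steps and traverses exactly one block. Hence Lemma 3 applies with $m=1$. The resulting problem lies in $\mathbb R^{n+6}$ and is $\kappa$-regular, since $32\sqrt2<46$. It satisfies $e_k^2\ge(1-10s^2)^{k-1}e_1^2$ for $k\le K$. As $K$ is arbitrary, the lower bound follows. ■

Thus, for $n\ge7$ and large $\kappa$, the transition from quadratic to linear complexity takes place between the periods $\zeta_{n-6}\kappa/300$ and $4\zeta_n\kappa+2$.

## 7 Conclusions and further work

In a fixed dimension $n\ge4$, z-cuts improve the worst-case dependence on $\kappa$ from quadratic to linear, and no further. The standard version obtains this gain only with a period of order at least $\kappa$, a quantity that is seldom known in advance. With the early point projection, every period $T\le\kappa$ yields a gain of order $T$. This supports using the Modification whenever the period is short.

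The results concern exact projections and worst cases. The problems in Sections 5 and 6 have many nearly degenerate constraints, whereas Examples 1 and 2 have only a few constraints. We have not determined the complexity for short periods in dimension three, or whether the transition in $T$ occurs at a single multiple of $\kappa$. Theorem 3 covers a bounded number of stored A-cuts and does not address their unlimited cumulation.
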